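# A Short Proof of the PAC-Bayesian Compression Bound for Subsets of Data-Dependent Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bound of Graepel, Herbrich and Shawe-Taylor on the average prediction error of a set of sparse, consistent kernel classifiers. We prove it from Markov's inequality and two applications of $1+t\le e^t$. The proof needs no quantifier reversal, no relative entropy, no union bound and no free parameter.

The conclusion is stronger than the original one: the term $2\log m+1$ disappears, and all sparsity levels are covered at once. The same pattern of proof handles non-zero empirical risk, and the compression bounds for single classifiers follow as special cases.

## 1. Introduction

A classifier that is determined by $d$ out of $m$ training examples can be tested on the other $m-d$. This observation underlies the compression bounds of Littlestone and Warmuth (1986) and Floyd and Warmuth (1995). In a separate development, McAllester (1998) bounded the average error of any set of consistent hypotheses in terms of its prior mass. Graepel et al. (2005) joined the two ideas by placing the prior on the coefficients of a kernel expansion. Their paper culminates in a bound that holds uniformly over subsets of coefficient vectors (their Theorem 6). We take this as its main theorem.

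The original proof rests on McAllester's quantifier reversal lemma. Laviolette and Marchand (2005, 2007) proved a PAC-Bayesian compression theorem for general posteriors, and variants appear in Thiemann et al. (2017) and Leblanc et al. (2025). These works pass from prior to posterior by means of the relative entropy. The shortest argument of that kind known to us is the exponential moment argument of Zhang (2006) and Catoni (2007), as presented by van Erven (2014) for a fixed hypothesis space.

Our proof descends from this last argument and dispenses with most of its apparatus. We give each consistent classifier a weight that offsets its probability of being consistent. The total weight then has mean at most one, whereas any subset violating the bound would by itself weigh more than $1/\delta$.

Section 2 fixes the notation. In Section 3 we give the proof, compare it with the earlier ones, and extend it to non-zero empirical risk. The proof of the main theorem is complete at the end of Section 3.1. In Section 4 we recover the bounds for single classifiers.

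## 2. Learning Task and Notation

Let $\mathbf P_{\mathsf Z}$ be a probability measure on $\mathcal Z=\mathcal X\times\{-1,+1\}$. The training sample $\boldsymbol z=((x_1,y_1),\dots,(x_m,y_m))$ consists of $m$ IID draws from it. Logarithms are natural. All sets and functions are taken to be measurable, the latter jointly in their arguments.

**Definition 1 (Risks).** A hypothesis $h:\mathcal X\to\{-1,+1\}$ has *prediction error* $R[h]:=\mathbf P_{\mathsf Z}(h(\mathsf X)\ne \mathsf Y)$. Its *empirical risk* $\hat R[h,\boldsymbol z]$ is the fraction of training examples that it misclassifies. It is *consistent* if $\hat R[h,\boldsymbol z]=0$.

We shall use just one property of kernel classifiers, which we isolate following Laviolette and Marchand (2005).

**Definition 2 (Sparse family).** A *sparse family* is a data-independent space of *codes* $\alpha$, each equipped with

1. a data-independent index set $I(\alpha)\subseteq\{1,\dots,m\}$, and
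2. a hypothesis $h_{\alpha,\boldsymbol z}$ that depends on $\boldsymbol z$ only through the examples indexed by $I(\alpha)$.

The *size* of a code is $|\alpha|:=|I(\alpha)|$.

**Example 1 (Kernel classifiers).** For any function $k:\mathcal X\times\mathcal X\to\mathbb R$ and any fixed convention for $\operatorname{sign}(0)$, the classifiers

$$h_{\alpha,\boldsymbol z}(x):=\operatorname{sign}\Big(\sum_{i=1}^m\alpha_i k(x_i,x)\Big),\qquad\alpha\in\mathbb R^m,$$

form a sparse family with $I(\alpha)=\{i:\alpha_i\neq0\}$ and $|\alpha|=\|\alpha\|_0$.

**Definition 3 (Version space and average error).** The *version space* $V(\boldsymbol z)$ is the set of codes $\alpha$ for which $h_{\alpha,\boldsymbol z}$ is consistent. A *prior* $\pi$ is a data-independent probability measure on the codes. If $\pi(A)>0$, the *average prediction error* of $A$ is

$$\bar R(A):=\frac1{\pi(A)}\int_A R[h_{\alpha,\boldsymbol z}]\,\mathrm d\pi(\alpha).$$

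## 3. PAC-Bayesian Subset Bounds

### 3.1. The Realizable Case

In this notation, the result to be proved is the following.

**Theorem 1 (Graepel et al., 2005, Theorem 6).** *Consider the kernel classifiers of Example 1. Fix $\mathbf P_{\mathsf Z}$, $m\in\mathbb N$, a prior $\pi$, $d\in\{1,\dots,m\}$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $\boldsymbol z$, every $A\subseteq V(\boldsymbol z)$ with $\pi(A)>0$ and $\|\alpha\|_0=d$ for all $\alpha\in A$ satisfies*

$$\bar R(A)\le\frac{\log\frac1{\pi(A)}+2\log m+\log\frac1\delta+1}{m-d}.$$

For $d=m$ the right-hand side is infinite and there is nothing to prove. For $d<m$ the theorem is immediate from the following stronger statement.

**Theorem 2 (Subset bound).** *Fix $\mathbf P_{\mathsf Z}$, $m\in\mathbb N$, a sparse family, a prior $\pi$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $\boldsymbol z$, for all $d<m$ simultaneously, every $A\subseteq V(\boldsymbol z)$ with $\pi(A)>0$ and $|\alpha|\le d$ for all $\alpha\in A$ satisfies*

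$$\bar R(A)\le\frac{\log\frac1{\pi(A)}+\log\frac1\delta}{m-d}.\tag{1}$$

*Proof.* Define the weight of the version space by

$$W(\boldsymbol z):=\int_{V(\boldsymbol z)}e^{(m-|\alpha|)R[h_{\alpha,\boldsymbol z}]}\,\mathrm d\pi(\alpha).$$

Fix $\alpha$ and condition on the examples indexed by $I(\alpha)$. This determines $h_{\alpha,\boldsymbol z}$ and its prediction error $r$. The other examples are still IID, so the event $\alpha\in V(\boldsymbol z)$ has conditional probability at most

$$(1-r)^{m-|\alpha|}\le e^{-(m-|\alpha|)r}.$$

Exchanging the expectation with the integral over $\alpha$ therefore gives $\mathbf E[W]\le\int 1\,\mathrm d\pi=1$. By Markov's inequality, $W(\boldsymbol z)\le1/\delta$ with probability at least $1-\delta$.

Take any such $\boldsymbol z$ and any $d$ and $A$ as in the statement, and write $c:=\delta\pi(A)$. Integrating $t\le e^t-1$ over $A$, with $t=(m-d)R[h_{\alpha,\boldsymbol z}]+\log c$, and using $m-d\le m-|\alpha|$, we get

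$$\pi(A)\big((m-d)\bar R(A)+\log c\big)\;\le\;c\,W(\boldsymbol z)-\pi(A)\;\le\;0.\tag{2}$$

This is (1). □

The event $\{W\le1/\delta\}$ mentions neither $A$ nor $d$. This is why both may be chosen after seeing the sample at no cost.

### 3.2. Relation to Earlier Proofs

We know of three earlier routes to Theorem 1. In the sparse setting each of them requires the same conditioning on $I(\alpha)$ as ours. They differ in what else they require.

1. **Quantifier reversal** (McAllester, 1998; Graepel et al., 2005). One proves a tail bound for every code at every confidence level and invokes the quantifier reversal lemma, which needs a proof of its own. One then splits the average error at a threshold and chooses two auxiliary parameters. The term $2\log m+1$ comes from these last steps.

2. **The binary relative entropy bound** (Seeger, 2002; for compression, Laviolette and Marchand, 2005, 2007, and Thiemann et al., 2017). One bounds the exponential moment of the relative entropy between empirical and true risk, as in Maurer (2004). This is combined with Markov's inequality, a change of measure inequality, and convexity of the binary relative entropy. Finally one specializes to the posterior $\pi(\cdot\mid A)$ and inverts the bound at zero empirical risk.

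3. **Exponential moments** (Zhang, 2006; Catoni, 2007; van Erven, 2014). For $n$ held-out examples and a parameter $\eta>0$, one divides $e^{-\eta n\hat R}$ by its mean $(1-(1-e^{-\eta})R)^n$. One changes measure to the posterior and applies the inequalities of Jensen and Markov. To reach Theorem 1 it remains to evaluate the relative entropy of $\pi(\cdot\mid A)$, compare the log-moment function with $R$, and either tune $\eta$ or justify the limit $\eta\to\infty$.

The third route is the closest to ours, and the idea of applying Markov's inequality to a prior average belongs to this earlier literature. Our integrand is the one of the third route at $\eta=\infty$, with $(1-R)^{-n}$ replaced by $e^{nR}$. Step (2) is the usual tangent line proof of Jensen's inequality, carried out in place.

The simplification comes from two choices. Starting from the indicator of consistency removes $\eta$, the moment generating function, and the tuning or limit. Integrating over $A$ under the prior removes the posterior density, the relative entropy and the change of measure. The second and third routes also cover posteriors of arbitrary shape and empirical risk, but Theorem 1 does not call for that generality.

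We thus claim a shorter proof, not a new method. Nor do we claim priority for the constants in (1). For a fixed hypothesis space they follow from the limit of Catoni's bound, and Bazinet et al. (2025) take this limit for single compressed classifiers.

### 3.3. The Unrealizable Case

If training errors are allowed, the probability of consistency is replaced by a binomial tail,

$$B_{n,q}(r):=\sum_{j=0}^q\binom nj r^j(1-r)^{n-j}.$$

**Theorem 3 (Lossy subset bound).** *In the setting of Theorem 2, fix integers $0\le d<m$ and $0\le q<n:=m-d$. With probability at least $1-\delta$, every $A$ with $\pi(A)>0$ whose codes have size at most $d$ and make at most $q$ training errors satisfies*

$$B_{n,q}\big(\bar R(A)\big)\ge\delta\,\pi(A),\tag{3}$$

*and consequently*

$$\bar R(A)\le\frac q{m-d}+\sqrt{\frac{\log\frac1{\pi(A)}+\log\frac1\delta}{2(m-d)}}.\tag{4}$$

*Proof.* Write $B:=B_{n,q}$. Let $U(\boldsymbol z)$ be the set of codes of size at most $d$ that make at most $q$ training errors. With $1/0:=\infty$, put

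$$W(\boldsymbol z):=\int_{U(\boldsymbol z)}\frac{\mathrm d\pi(\alpha)}{B(R[h_{\alpha,\boldsymbol z}])}.$$

Fix a code of size at most $d$ and condition on the examples indexed by $I(\alpha)$, which determine its prediction error $r$. At least $n$ IID examples remain, so $\alpha\in U(\boldsymbol z)$ has conditional probability at most $B(r)$. If $B(r)=0$, that is, if $r=1$, this event is null and contributes nothing. Hence $\mathbf E[W]\le1$, and $W\le1/\delta$ with probability at least $1-\delta$.

For such a sample $W$ is finite, so $R[h_{\alpha,\boldsymbol z}]<1$ for almost every $\alpha\in A$. The function $1/B$ is convex on $[0,1)$ by Lemma 1 in Appendix A. Jensen's inequality gives

$$\frac{\pi(A)}{B(\bar R(A))}\le W(\boldsymbol z)\le\frac1\delta,$$

which is (3). If $\bar R(A)\le q/n$, then (4) is trivial. Otherwise it follows from (3) and Theorem 4 in Appendix A. □

For a single classifier, (3) is the binomial tail inversion of Langford (2005) and Laviolette et al. (2005) at a fixed number of errors. For $q=0$ it sharpens (1), at fixed $d$, to $\bar R(A)\le1-(\delta\pi(A))^{1/(m-d)}$.

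**Example 2 (Sharpness at full prior mass).** Let the inputs be uniform on $[0,1]$ and let all labels be $+1$. Fix $r\in(0,1)$ and $1\le d<m$. Set $k(x,x):=d$, and for $x'\ne x$ set $k(x',x):=-1$ if $x\le r$ and $k(x',x):=+1$ otherwise. Let $\pi$ be the point mass at the vector consisting of $d$ ones followed by zeros.

The resulting classifier is correct at $x_1,\dots,x_d$, where the expansion is at least $d-(d-1)=1$. Elsewhere it errs exactly on $[0,r]$. It therefore has prediction error $r$ and makes at most $q$ training errors with probability $B_{m-d,q}(r)$. Any valid bound must allow the value $r$ whenever this probability exceeds $\delta$. Thus, at $\pi(A)=1$, no bound depending only on $m$, $d$, $q$ and $\delta$ improves on (3).

## 4. PAC Bounds for Single Classifiers

The bounds of Graepel et al. (2005) for individual classifiers arise when $A$ has one element. For example, Theorem 2 with $A=\{\alpha\}$ and $d=\|\alpha\|_0$ is their Theorem 5 on consistent kernel classifiers.

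For their Theorems 2 and 3, consider an algorithm that returns $h=\mathcal R(\boldsymbol z_{\mathcal C(\boldsymbol z)})$. Here the compression function $\mathcal C$ selects a vector of $d\in\{1,\dots,m\}$ indices, where $d$ may depend on $\boldsymbol z$. The fixed function $\mathcal R$ reconstructs $h$ from the selected examples. There are $N_d:=m^d$ selections of length $d$. If $\mathcal R$ ignores order and repetition, we take the selections to be $d$-element sets, so that $N_d:=\binom md$.

**Corollary 1 (Compression bounds).** *Each of the following statements holds with probability at least $1-\delta$.*

1. *If $d<m$ and $h$ is consistent, then*
$$R[h]\le\frac{\log N_d+\log m+\log\frac1\delta}{m-d}.$$

2. *If $d<m$, then*
$$R[h]\le\frac m{m-d}\hat R[h,\boldsymbol z]+\sqrt{\frac{\log N_d+2\log m+\log\frac1\delta}{2(m-d)}}.$$

*Proof.* The selections are the codes of a sparse family, and a selection of length $d$ has size at most $d$. Take $A=\{\mathcal C(\boldsymbol z)\}$.

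For the first statement, apply Theorem 2 with prior mass $1/(mN_d)$ on each selection of length $d$.

For the second, apply (4) to each pair $(d,q)$ with $1\le d<m$ and $0\le q<m-d$, using the uniform prior on selections of length $d$ and $\delta/m^2$ in place of $\delta$. There are fewer than $m^2$ pairs, so all these bounds hold together with probability at least $1-\delta$. Now put $q=m\hat R[h,\boldsymbol z]$. If $q\ge m-d$, the asserted bound is at least one and holds trivially. □

## 5. Conclusions

The PAC-Bayesian subset bound for sparse classifiers follows from the fact that one random variable, the weighted prior mass of the version space, has mean at most one. Working with this variable directly shortens the proof, removes the term $2\log m+1$, and gives uniformity in the sparsity level.

In Theorem 3 the number $q$ is fixed in advance and must bound the training errors of every member of $A$. It therefore does not answer the question of Foong et al. (2021) whether a PAC-Bayesian bound for general posteriors can reduce to the binomial tail test set bound.

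## Appendix

## A. Basic Results

Section 3.1 uses only Tonelli's theorem, the inequality $1+t\le e^t$, and Markov's inequality in the following form: if $W\ge0$ and $\mathbf E[W]\le1$, then $\mathbf P(W>1/\delta)\le\delta$. The two classical facts below are needed only in the unrealizable case.

### A.1. Tail Bound

**Theorem 4 (Hoeffding, 1963).** *For integers $0\le q<n$ and $q/n\le r\le1$, we have $B_{n,q}(r)\le\exp(-2n(r-q/n)^2)$.*

### A.2. Convexity

**Lemma 1 (Reciprocal binomial tail).** *For integers $0\le q<n$, the function $1/B_{n,q}$ is convex on $[0,1)$.*

*Proof.* Write $B:=B_{n,q}$. Termwise differentiation gives a telescoping sum, with result $B'(r)=-n\binom{n-1}q r^q(1-r)^{n-1-q}$. Hence, on $(0,1)$,

$$\frac{B(r)}{-B'(r)}=\frac1{n\binom{n-1}q}\sum_{j=0}^q\binom nj\frac{(1-r)^{q+1-j}}{r^{q-j}}.$$

Every summand is positive and decreasing, so $(-\log B)'=-B'/B$ is increasing. Thus $-\log B$ is convex on $(0,1)$, and by continuity on $[0,1)$. So is its exponential $1/B$. □
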